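# Multi-View Distribution Matching: Contraction, Stalling and Traps of the Wasserstein Gradient Flow

Claude

*Autonomous unpublished manuscript*

**Abstract.** Score distillation fits a distribution to several unpaired views by following the Wasserstein gradient flow of a sum of Kullback–Leibler divergences. With one linear view and a strongly log-concave target, this flow converges exponentially. We ask what remains of that guarantee when the views overlap. For views arranged along the branches of a forest, we prove exponential contraction at the sharp Euclidean rate. If no view determines another, this arrangement is also necessary, even for Gaussian targets. Finally, we show that global convergence itself can fail. For three projections of the plane, with consistent targets that satisfy logarithmic Sobolev inequalities, smooth positive densities are trapped forever at a positive loss. This happens for the proximal scheme at every small step size, and for the score distillation flow at every small noise level.

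## 1. Introduction

Many learning tasks ask for an object $x\in\mathbb R^d$ that is observed only through linear views $A_1x,\dots,A_kx$. If the $i$th view carries an $\alpha$-strongly convex loss $f_i$ and a weight $w_i>0$, one minimizes
$$f(x)=\sum_i w_if_i(A_ix).\tag{1}$$
When the views jointly determine $x$, gradient flow reduces $f-\min f$ at least by the factor $e^{-2\lambda t}$, where
$$\lambda=\alpha\,\lambda_{\min}\Big(\sum_i w_iA_i^\top A_i\Big).\tag{2}$$
The overlap between the views enters only through this eigenvalue.

In generative modeling the unknown is a distribution $\pi$, and the views are often unpaired: we know each law $\nu^i=A_i\#\pi$, but not their joint law. Writing $\rho^i=A_i\#\rho$, the counterpart of (1) is
$$E(\rho)=\sum_i w_i\,\mathrm{KL}(\rho^i\|\nu^i),\tag{3}$$
with Wasserstein gradient flow
$$\partial_t\rho=\nabla\cdot(\rho\nabla\Psi_\rho),\qquad \Psi_\rho(x)=\sum_i w_i\log\frac{\rho^i}{\nu^i}(A_ix).\tag{4}$$

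Adding Gaussian noise to every view turns (4) into variational score distillation with linear renderers. That method was introduced to learn three-dimensional scenes from image models in [25], which identifies the global minimizers and derives the flow, but does not show that the flow reaches them. Losses built from several push-forwards also appear in learning from corrupted data [3, 11] and in generative models with local discriminators [9].

For one view, Li, Oprea, Wang and Yang [15, Section 4.2] prove exponential decay of (3) under strong log-concavity. Their dissipation estimate does not extend to several views, because the terms of $\nabla\Psi_\rho$ can cancel. Other guarantees rely on an additional entropy term for the full law [4, 14], or reweight mass instead of moving it [7, 12]. The sliced-Wasserstein loss, which uses a different discrepancy and a continuum of views, has convergence results for Gaussian targets [6, 22] and has spurious critical points [23, 26]. Pure transport can also fail for Gaussian mixture likelihoods [24]. To our knowledge, the convergence question for (3) with overlapping views has remained open. We set out to

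> *decide whether Wasserstein descent on (3) converges globally, and for which views it contracts exponentially.*

We divide this into three problems.

- **Problem I: Exponential contraction.** For which overlapping views does the rate (2) persist?
- **Problem II: Necessity.** Can any other arrangement of views give a contraction, at any rate?
- **Problem III: Global convergence.** Without a contraction, does the loss still tend to zero from smooth positive initial densities?

Our answers are as follows.

1. The rate (2) holds for *hierarchical* views, which include any two views (Theorem 1).
2. If no view determines another, every other arrangement fails to contract, for every Gaussian target (Theorem 2). Three sliding windows already fail.
3. Global convergence is false. Three projections of the plane can trap the dynamics at a loss that stays bounded away from zero as the step size or the noise level decreases (Theorem 3).

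Throughout, each $A_i$ has full row rank and row space $V_i$, and $V_1+\dots+V_k=\mathbb R^d$. All laws have finite second moments, and initial laws have finite loss. To avoid assuming regularity for (4), we use the proximal scheme [13]
$$\rho_{n+1}\in\operatorname*{arg\,min}_\mu\ E(\mu)+\frac1{2\tau}W_2^2(\mu,\rho_n).\tag{5}$$
The following facts are standard [2, Chapters 2 and 3]. Since $E$ is nonnegative and weakly lower semicontinuous, minimizers exist, and $\rho_{\lceil t/\tau\rceil}$ converges weakly for all $t$ along a subsequence $\tau\to0$. We call any such limit $(\rho_t)$ a *gradient flow*. With the slope defined by $|\partial E|(\rho)=\limsup_{\mu\to\rho}(E(\rho)-E(\mu))^+/W_2(\mu,\rho)$, the scheme and the flow satisfy
$$|\partial E|(\rho_{n+1})\le\frac{W_2(\rho_{n+1},\rho_n)}\tau,\qquad W_2^2(\rho_t,\rho_0)\le2t\big(E(\rho_0)-E(\rho_t)\big).\tag{6}$$

## 2. Problem I: exponential contraction

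In the Euclidean problem, moving straight toward the minimizer improves the loss by convexity. We look for a single displacement of the particles that plays this role in every view.

### 2.1. Hierarchical views

**Definition.** The views are *hierarchical* if $\mathbb R^d$ has a basis $(u_a)$, indexed by the nodes of a rooted forest, such that each $V_i$ is spanned by the vectors on a path descending from a root.

The basis need not be orthogonal. The name is borrowed from the analogous condition on database queries [8].

Linearly independent views are hierarchical. So are any two views: place a basis of $V_1\cap V_2$ on a trunk and extend it along two branches.

In a hierarchical family, the spaces $V_i\cap V_j$ are nested for each fixed $i$. This excludes the three coordinate planes of $\mathbb R^3$, as well as the windows $(x_1,x_2),(x_2,x_3),(x_3,x_4)$. Distinct one-dimensional views are hierarchical exactly when they are linearly independent.

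### 2.2. The contraction estimate

**Theorem 1.** *Let the views be hierarchical, and let $\nu^i=e^{-\varphi_i}$ with each $\varphi_i$ being $\alpha$-strongly convex. With $\lambda$ as in (2):*

1. *$|\partial E|^2(\rho)\ge2\lambda E(\rho)$ whenever $E(\rho)<\infty$.*
2. *For every $\tau>0$, the scheme (5) satisfies $E(\rho_{n+1})\le(1+\lambda\tau)^{-2}E(\rho_n)$. Its iterates converge in $W_2$ to a law that matches every view.*
3. *Every gradient flow satisfies $E(\rho_t)\le e^{-2\lambda t}E(\rho_0)$.*

We follow the transport approach to functional inequalities [5, 18, 21], with a Knothe–Rosenblatt coupling along each branch. Write $h$ for differential entropy. We use McCann's theorem [17] in one dimension: if $Y_0,Y_1$ have densities and finite second moments, and are increasing functions of the same uniform variable, then
$$h((1-t)Y_0+tY_1)\ge(1-t)h(Y_0)+t\,h(Y_1).$$

**Lemma 1.** *Under the assumptions of Theorem 1, let $X\sim\rho$ with $E(\rho)<\infty$. There is a square-integrable $X'$ such that, for $t\in[0,1]$, the law $\mu_t$ of $X^t=(1-t)X+tX'$ satisfies*
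$$E(\mu_t)\le(1-t)E(\rho)-\frac\lambda2t(1-t)\,\mathbb E|X-X'|^2.\tag{7}$$

*Proof.* Put $X_a=u_a\cdot X$, and let $X_{<a}$ collect the coordinates at the strict ancestors of $a$. Every node belongs to the path of some view. Hence $(X_{<a},X_a)$ has a density, and so do the same coordinates under $\pi$.

Let $U_a$ be the conditional distribution function of $X_a$ given $X_{<a}$, evaluated at $X_a$. Along any path from a root, the $U_a$ are independent and uniform. Starting at the roots, let $X'_a$ be the $U_a$-quantile of the conditional law of coordinate $a$ under $\pi$, given the ancestor values $X'_{<a}$. These coordinates define a vector $X'$ with $A_iX'\sim\nu^i$ for all $i$. In particular, $X'$ is square-integrable.

The vectors $X_{<a}$, $X'_{<a}$ and $U_{<a}$ determine one another almost surely. Given them, $X_a$ and $X'_a$ are increasing functions of $U_a$. Therefore
$$h(X^t_a\mid X^t_{<a})\ge h(X^t_a\mid U_{<a})\ge(1-t)h(X_a\mid X_{<a})+t\,h(X'_a\mid X'_{<a}).$$
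The entropies on the right are finite because the divergences and second moments are finite. Summing along the path of view $i$, and making a fixed linear change of coordinates, gives
$$h(A_iX^t)\ge(1-t)h(A_iX)+t\,h(A_iX').$$
Now $\mathrm{KL}(\mu_t^i\|\nu^i)=\mathbb E\varphi_i(A_iX^t)-h(A_iX^t)$, which vanishes at $t=1$. Strong convexity yields
$$\mathrm{KL}(\mu_t^i\|\nu^i)\le(1-t)\mathrm{KL}(\rho^i\|\nu^i)-\frac\alpha2t(1-t)\,\mathbb E|A_i(X-X')|^2.$$
Multiplying by $w_i$ and summing proves (7). ∎

*Proof of Theorem 1.* Let $R^2=\mathbb E|X-X'|^2$, so that $W_2(\rho,\mu_t)\le tR$. Letting $t\to0$ in (7) gives $E(\rho)+\frac\lambda2R^2\le R\,|\partial E|(\rho)$. Young's inequality proves the first claim.

Next, put $W=W_2(\rho_{n+1},\rho_n)$. The first claim and (6) give $W^2/(2\tau)\ge\lambda\tau E(\rho_{n+1})$. In (5), use the competitor $\mu_t$ built from $\rho_n$ with $t=\lambda\tau/(1+\lambda\tau)$. The terms in $R^2$ cancel, and so
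$$(1+\lambda\tau)E(\rho_{n+1})\le E(\rho_{n+1})+\frac{W^2}{2\tau}\le\frac{E(\rho_n)}{1+\lambda\tau}.$$
The step lengths thus decay geometrically, and the iterates converge in $W_2$. Lower semicontinuity shows that the limit has zero loss. It also gives the third claim as $\tau\to0$. ∎

**Remark 1.** The constants are sharp. Take $\pi=N(0,I)$ and matrices $A_i$ with orthonormal rows. Translate $\pi$ along a lowest eigenvector of $\sum_iw_iA_i^\top A_i$. Each step of (5) then divides the translation by $1+\lambda\tau$.

## 3. Problem II: necessity of the hierarchy

The Euclidean problem (1) needs no condition on the overlaps, so the hierarchy might seem an artifact of the proof. We now show that it cannot be relaxed. In this section we assume
$$V_i\not\subset V_j\quad\text{for }i\ne j,\tag{8}$$
which holds for distinct views of equal dimension.

**Theorem 2.** *Suppose that the views satisfy (8) and are not hierarchical. Let $\pi=N(0,\Sigma_*)$ with $\Sigma_*\succ0$. There are arbitrarily small numbers $\bar E>0$ and smooth positive densities $\rho^{(n)}$ such that*
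$$E(\rho^{(n)})\to\bar E,\qquad|\partial E|(\rho^{(n)})\to0.$$
*Moreover, for each $c>0$ and all large $n$, every gradient flow from $\rho_0=\rho^{(n)}$ has $E(\rho_t)>e^{-ct}E(\rho_0)$ for all small $t>0$.*

Together with Theorem 1, this gives a classification.

**Corollary 1.** *Under (8), the following are equivalent.*

1. *The views are hierarchical.*
2. *For all consistent strongly log-concave targets, every gradient flow satisfies $E(\rho_t)\le e^{-2\lambda t}E(\rho_0)$.*
3. *For some nondegenerate Gaussian target and some $c>0$, every gradient flow satisfies $E(\rho_t)\le e^{-ct}E(\rho_0)$.*

The proof of Theorem 2 has two parts. We first find a wrong Gaussian law that no linear map compatible with the views can improve. We then cancel its remaining gradient by fine oscillations.

### 3.1. Compatible linear maps

Let $\mathcal B$ be the algebra of matrices $B$ with $B^\top V_i\subset V_i$ for all $i$. Equivalently, $A_iBx$ depends only on $A_ix$.

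**Lemma 2.** *If the views are not hierarchical, there are matrices $\Sigma_0\succ0$ arbitrarily close to $\Sigma_*$ such that $E(N(0,B\Sigma_0B^\top))>0$ for every $B\in\mathcal B$.*

*Proof.* Suppose not. For each vector $v$ and all small $t>0$, there is then a matrix $C\in\mathcal B^\top$ with
$$(Cu)^\top(\Sigma_*+tvv^\top)(Cu)=u^\top\Sigma_*u\qquad\text{for all }u\in V_i\text{ and all }i.$$
Call a subspace a *node* if it is invariant under $\mathcal B^\top$ and lies in some $V_i$. Taking Gram determinants on a node $N$ gives
$$\det(C|_N)^{-2}=1+t\,\delta_N(v),\tag{9}$$
where $\delta_N(v)\ge0$ is independent of $t$ and vanishes exactly when $v\perp N$.

*Nodes in the same view are nested.* For nodes $M,N\subset V_i$, we have
$$\det(C|_{M+N})\det(C|_{M\cap N})=\det(C|_M)\det(C|_N).$$
If neither contains the other, choose $v$ orthogonal to $M\cap N$ but to neither $M$ nor $N$. By (9), a polynomial in $t$ of degree one then agrees on an interval with one of degree two. This is impossible.

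There are thus finitely many nodes, and each nonzero node $N$ has a largest proper subnode $N^-$. This relation makes the nonzero nodes a forest. Each quotient $N/N^-$ is a simple $\mathcal B^\top$-module. Choose complements $N=N^-\oplus U_N$. The spaces $U_N$ span $\mathbb R^d$.

*Their sum is direct.* List the nonzero nodes in order of nondecreasing dimension. If the sum is not direct, let $N$ be the first node for which $U_N$ meets the sum $U$ of the earlier nodes nontrivially. Then $N\cap U$ is a node strictly containing $N^-$, so $N\subset U$.

The partial sums of the earlier nodes form a composition series of $U$ with factors $M/M^-$. By the Jordan–Hölder theorem, $N/N^-$ is isomorphic to one of these factors. The determinants of $C$ on the two quotients agree, so
$$\frac{1+t\delta_N(v)}{1+t\delta_{N^-}(v)}=\frac{1+t\delta_M(v)}{1+t\delta_{M^-}(v)}.$$Since $M$ precedes $N$, we have $N\cap M\subset N^-$, and hence $N\cap(M+N^-)=N^-$. Choosing $v$ orthogonal to $M+N^-$ but not to $N$ contradicts the display.

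Finally, replace each node $N$ by a chain carrying a basis of $U_N$. Every $V_i$ is a node, so the views are hierarchical, a contradiction. ∎

Fix $\Sigma_0$ from Lemma 2 and minimize $E(N(0,B\Sigma_0B^\top))$ over $B\in\mathcal B$. Bounded loss bounds every $A_iB$, and hence $B$, so a minimizer exists. Finite loss forces $B^\top$ to map each $V_i$ onto itself, so the minimizer is invertible.

We obtain a nondegenerate law $\bar\rho=N(0,\Sigma)$ whose loss $\bar E$ is positive and as small as we wish. Its gradient is $\nabla\Psi_{\bar\rho}(x)=Gx$, where
$$G=\sum_iw_iA_i^\top\big[(A_i\Sigma_*A_i^\top)^{-1}-(A_i\Sigma A_i^\top)^{-1}\big]A_i.$$
Varying $B$ to $(I+tB')B$ shows that $G\Sigma$ is Frobenius-orthogonal to every $B'\in\mathcal B$.

The orthogonal complement of $\mathcal B$ is spanned by the matrices $uv^\top$ with $u\in V_i$ and $v\in\ker A_i$ for some $i$. For such $v$, the variable $v^\top\Sigma^{-1}x$ is independent of $A_ix$ under $\bar\rho$. Thus $Gx$ is a sum of Gaussian vectors, the $i$th of which lies in $V_i$ and is independent of $A_ix$. Expanding each in principal components gives
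$$Gx=-\sum_iw_i\sum_{j\in J_i}\bar u_j\,z_j(x).\tag{10}$$
Here the index sets $J_i$ are disjoint and $\bar u_j\in V_i$ for $j\in J_i$. For each $i$, the linear forms $(z_j)_{j\in J_i}$ are independent standard Gaussians under $\bar\rho$, jointly independent of $A_ix$.

### 3.2. Cancelling the gradient

A ripple of height and wavelength $\varepsilon$ barely changes a density, but changes its score by order one. We couple the phase of such a ripple to $z_j$, using the two-scale form familiar from homogenization [1]. Let $\mathbb T=\mathbb R/\mathbb Z$, and let $\gamma$ be the standard Gaussian law on $\mathbb R$.

**Lemma 3.** *For every $\eta>0$ there are an odd trigonometric polynomial $\psi$ and a function $K$ on $\mathbb T\times\mathbb R$ with*
$$\int K(\theta,z)\,d\theta=1,\qquad\int K(\theta,z)\,d\gamma(z)=1,\qquad\iint(\psi'(\theta)-z)^2K\,d\theta\,d\gamma\le\eta^2.$$
*The function $K$ is an even trigonometric polynomial in $\theta$, has a positive lower bound, and has bounded derivatives of every order.*

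*Proof.* Let $F$ be the distribution function of $\gamma$. If $z\sim\gamma$, then $\theta_0=\pm F(z)/2$, with an independent fair sign, is uniform on $\mathbb T$. Also $z=F^{-1}(2|\theta_0|)$.

This function of $\theta_0$ is even, square-integrable and of mean zero. Approximate it within $\eta/2$ in $L^2$ by an even trigonometric polynomial of mean zero, and let $\psi$ be the odd primitive of that polynomial. Set
$$K(\theta,z)=\tfrac12\big[p(\theta-F(z)/2)+p(\theta+F(z)/2)\big],$$
where $p$ is an even, strictly positive trigonometric polynomial of integral one. The two identities hold by construction. Since $\psi'$ is uniformly continuous, the inequality holds when $p$ is sufficiently concentrated at zero. ∎

*Proof of Theorem 2.* Fix $\eta\in(0,1)$. For $j\in J_i$, choose $u_j\in V_i$ within $\eta$ of $\bar u_j$, in such a way that for every $i$,
$$\sum_jn_ju_j\notin V_i\quad\text{for every integer vector }n\text{ not supported in }J_i.\tag{11}$$
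By (8), each of these countably many conditions excludes a proper subspace of choices, so they can all be met. Since $k\ge2$, they also imply $\sum_jn_ju_j\ne0$ whenever $n\ne0$.

Write $\theta_j=u_j\cdot x/\varepsilon$. For small $\varepsilon>0$, define a smooth positive probability density by
$$\rho(x)\propto\bar\rho(x)\,Q(x),\qquad Q(x)=\prod_jK(\theta_j,z_j(x))\,\big(1+\varepsilon\psi(\theta_j)\big).$$

*The marginals.* The ratio $\rho^i/\bar\rho^i$ is proportional to $\mathbb E_{\bar\rho}[Q\mid A_ix=y]$. Expand $Q$ as a finite Fourier series in the phases. Its coefficients are functions of $x$ whose derivatives are bounded uniformly in $\varepsilon$.

Given $A_ix=y$, the vector $x$ is a linear function of $y$ plus a nondegenerate Gaussian on $\ker A_i$. By (11), each mode not supported in $J_i$ oscillates along $\ker A_i$. Three integrations by parts show that its conditional expectation is $O(\varepsilon)$ in $C^2$, uniformly in $y$.

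The remaining modes sum to the average of $Q$ over the phases outside $J_i$. Each of those factors averages to one, because $K$ is even and $\psi$ is odd. The phases in $J_i$ are functions of $y$, and integrating over the independent variables $z_j$, $j\in J_i$, removes the remaining factors $K$. Hence
$$\mathbb E_{\bar\rho}[Q\mid A_ix]=\prod_{j\in J_i}(1+\varepsilon\psi(\theta_j))+O_{C^2}(\varepsilon).\tag{12}$$
In particular, $\rho^i/\bar\rho^i\to1$ uniformly, and $E(\rho)\to\bar E$.

*The gradient.* Equations (10) and (12) give, uniformly in $x$,
$$\nabla\Psi_\rho=\sum_iw_i\sum_{j\in J_i}\big[u_j(\psi'(\theta_j)-z_j)+(u_j-\bar u_j)z_j\big]+O(\varepsilon).$$
By the Riemann–Lebesgue lemma, $\int z_j^2\,d\rho\to1$, and $\int(\psi'(\theta_j)-z_j)^2d\rho$ tends to the last integral in Lemma 3. Thus $D=\int|\nabla\Psi_\rho|^2d\rho$ satisfies $\limsup_{\varepsilon\to0}D\le C\eta^2$, with $C$ independent of $\eta$. A diagonal choice gives densities $\rho^{(n)}$ with loss tending to $\bar E$ and $D\to0$.

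*The slope and the flow.* By (12), each such $\rho$ has $\|\nabla^2\Psi_\rho\|\le L$ for some finite $L$. For any $\mu$,
$$E(\mu)-\int\Psi_\rho\,d\mu=\sum_iw_i\mathrm{KL}(\mu^i\|\rho^i)\ge0.$$
Taylor expansion along an optimal coupling therefore yields
$$E(\rho)-E(\mu)\le\sqrt D\,W_2(\mu,\rho)+\tfrac L2W_2^2(\mu,\rho).$$
It follows that $|\partial E|^2(\rho)\le D$. Taking $\mu=\rho_t$ and using (6) also gives
$$E(\rho_0)-E(\rho_t)\le\frac{2tD}{(1-Lt)^2}\qquad(t<1/L).$$
The last assertion follows once $2D<cE(\rho_0)$. ∎

**Remark 2.** Failure of contraction need not mean failure of convergence. Let $\pi=N(0,I)$, with arbitrary views, and let $P_s$ be the Ornstein–Uhlenbeck semigroup. Then $E(P_s\mu)\le e^{-2s}E(\mu)$, and the evolution variational inequality [2] gives
$$W_2^2(P_s\mu,\rho)-W_2^2(\mu,\rho)\le2s\,[\mathrm{KL}(\rho\|\pi)-\mathrm{KL}(P_s\mu\|\pi)].$$
Using $P_s\rho_{n+1}$ as a competitor in (5), letting $s\to0$ and summing yields $E(\rho_n)\le\mathrm{KL}(\rho_0\|\pi)/(2n\tau)$. This is the flow interchange argument of [16]; compare [6].

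## 4. Problem III: global convergence

We now show that the loss need not tend to zero. Identify the plane with
$$H=\{y\in\mathbb R^3:y_1+y_2+y_3=0\},$$
and take the views $A_iy=y_i$ with unit weights.

Besides (5), we consider score distillation at noise level $\sigma>0$. Let $k_\sigma$ be the density of $N(0,\sigma^2)$, and put
$$E_\sigma(\rho)=\sum_i\mathrm{KL}(\rho^i*k_\sigma\|\nu^i*k_\sigma),\qquad\Psi^\sigma_\rho(y)=\sum_i\Big(k_\sigma*\log\frac{\rho^i*k_\sigma}{\nu^i*k_\sigma}\Big)(y_i).$$
A *distillation flow* is a weakly continuous curve of laws, transported by $\dot y=-\nabla\Psi^\sigma_{\rho_t}(y)$, along which $E_\sigma$ does not increase. The velocity is smooth in $y$, continuous in $\rho$, and of linear growth [19, Proposition 2], so the usual Euler construction produces such curves. We do not need uniqueness.

**Theorem 3.** *There are a positive probability density $\pi$ on $H$ and constants $c_0,\tau_0,\sigma_0>0$ with the following properties. The three views of $\pi$ have a common density $\nu$ that lies between two positive multiples of a Gaussian density. Moreover:*

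1. *For every $0<\tau\le\tau_0$, there is a smooth positive initial density from which every run of (5) satisfies $E(\rho_n)\ge c_0$ for all $n$.*
2. *For every $0<\sigma\le\sigma_0$, there is a smooth positive initial density from which every distillation flow satisfies $E_\sigma(\rho_t)\ge c_0$ for all $t$.*

The minimum loss is zero, and $\nu$ satisfies a logarithmic Sobolev inequality because it is a bounded perturbation of a Gaussian. The initial density needs no symmetry. The proof uses only an upper bound on its loss and a lower bound on the mass that it gives to a compact set.

### 4.1. A valley that covers every view

The first step is to build a potential $\Phi(y)=\sum_i\ell(y_i)$ with a valley above its global minimum. Along the valley, two coordinates lie where $\ell$ is convex and the third lies where it is concave. This pattern also occurs in chains of bistable springs [20].

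Define increasing piecewise linear maps on $[-1,1]$ by
$$a_+(-1)=2,\qquad a_+'=\tfrac12+2\cdot\mathbf 1_{[1/4,3/4]},\qquad a_-(u)=-a_+(-u).$$
The five maps
$$-2a_+,\quad a_-,\quad-a_+-a_-,\quad a_+,\quad-2a_-\tag{13}$$
parametrize $[-8,-4]$, $[-4,-2]$, $[-2,2]$, $[2,4]$ and $[4,8]$, respectively. Set $\ell'(s)=u$ whenever $s$ is the value at $u$ of one of these maps. The prescriptions agree at the common endpoints and make $\ell'$ odd. Put $\ell(-8)=0$, and extend $\ell$ by zero outside $[-8,8]$.

The function $\ell$ is even, Lipschitz and piecewise quadratic. It is strictly convex on $\pm[2,4]$ and concave on the other three intervals. Since $\int_{-1}^1u\,a_+'(u)\,du=\frac12$, we find
$$\ell(4)=1,\qquad\ell(2)=\tfrac12,\qquad\min_{[2,4]}\ell=\tfrac14.$$
Hence $\ell>0$ on $(-8,8)$. The potential $\Phi$ is nonnegative, with zero set
$$S_0=\{y\in H:|y_i|\ge8\text{ for all }i\}.$$
Let $S_1$ consist of all coordinate permutations of the points
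$$\big(p(u),\,q(u),\,-p(u)-q(u)\big),\qquad p,q\in\{a_+,a_-\},\quad u\in[-1,1].\tag{14}$$
This set is a loop of six arcs with six spokes attached.

**Lemma 4.** *We have $\Phi=2$ on $S_1$, and $S_1$ has a compact neighborhood $N$ such that $\Phi>2$ on $N\setminus S_1$.*

*Proof.* Along an arc (14), all three values $\ell'(y_i)$ equal $u$, so $\Phi$ is constant. Up to permutation and sign, the endpoints are $(2,2,-4)$ and $(4,4,-8)$. Both have $\Phi=2$.

If $y$ is near an interior point of an arc, choose $u$ with $p(u)+q(u)=y_1+y_2$. Strict convexity and equality of the two slopes give
$$\ell(y_1)+\ell(y_2)\ge\ell(p(u))+\ell(q(u)),$$
with equality only on the arc.

For the endpoints, let $\kappa(t)=t^2$ for $t\ge0$ and $\kappa(t)=-t^2/2$ for $t\le0$. If $t_1+t_2+t_3=0$, then $\sum_i\kappa(t_i)\ge0$. Indeed, the sum is $(t_1-t_2)^2/2$ when $t_1,t_2\ge0$, and it is positive when two entries are negative. Equality holds only for permutations of $(r,r,-2r)$ with $r\ge0$.

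For small $t$ and $s\in\{2,-4\}$, we have $\ell(s+t)=\ell(s)-t+\kappa(t)$. This settles $(2,2,-4)$, where the three equality directions are the three incident arcs.

Similarly, $\ell(4-t)=\ell(4)-t+\kappa(t)$. Also $\ell(-8-t)\ge-t+\kappa(t)$, with strict inequality for small $t>0$. This settles $(4,4,-8)$, where the only equality direction is the incident spoke. ∎

### 4.2. A consistent target

Let $\mu$ be the law of (14) when $u$, $p$, $q$ and a coordinate permutation are chosen independently and uniformly. By (13), its common marginal $\mu^1$ is an even density that is bounded above and bounded away from zero on $[-8,8]$. The next lemma extends this law so that its marginals are an exponential tilt of consistent targets.

**Lemma 5.** *There are a positive probability density $\pi$ and a law $\rho_*$ supported on $S_0\cup S_1$, with $m=\rho_*(S_1)>0$, whose marginals are*
$$\pi^i=\nu,\qquad\rho_*^i=\bar\nu=e^\ell\nu/Z\qquad(i=1,2,3).$$
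*Here $Z$ is a normalizing constant, and $\nu$ lies between two positive multiples of a Gaussian density.*

*Proof.* Let $\gamma_R$ be the centered Gaussian density on $H$ with covariance $R^2I$. Choose $c>0$ so small that the even function $g=e^{-\ell}\mu^1-c\gamma_1^1$ is nonnegative on $[-8,8]$. We construct a signed density with all marginals equal to $g$, using a signed triangle decomposition of the kind found in design theory [10].

For $s\in\mathbb R$ and $U\in[0,1]^3$, put
$$z_0=0,\qquad z_1=s,\qquad z_{j+1}=|s|+10j+U_j\quad(j=1,2,3).$$
For a triple $T=\{i,j,l\}\subset\{0,\dots,4\}$, push $g(s)\,ds\,dU$ forward by $(z_i-z_j,\,z_j-z_l,\,z_l-z_i)$. Average the result over coordinate permutations and overall sign, and call it $\omega_T$. Each marginal of $\omega_T$ is the average, over the three edges of $T$, of the symmetrized push-forward by the corresponding difference. Define
$$\omega=\sum_{|T\cap\{0,1\}|\ne1}\omega_T-\frac12\sum_{|T\cap\{0,1\}|=1}\omega_T.$$
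The triples containing the edge $\{0,1\}$ have coefficients $1,1,1$. Those containing any other edge have coefficients $1,-\frac12,-\frac12$. Thus every marginal of $\omega$ is $g$.

All differences other than $z_1-z_0$ have modulus at least $9$. Outside $S_0$, only triples containing $\{0,1\}$ contribute, and only with $|s|<8$. Hence $\omega\ge0$ there.

Each point above has norm at most $C(1+|s|)$. For triples containing $\{0,1\}$, the point is an injective function of $(s,U_j)$ with constant Jacobian. For the other triples, it has a uniformly bounded conditional density given $s$. Since $g$ is bounded and has Gaussian tails, $|\omega|\le C'\gamma_R$ for some large $C'$ and $R$.

Put $\zeta=C'\gamma_R\mathbf 1_{S_0}$, and define
$$\pi\propto c\gamma_1+\omega+\zeta,\qquad\rho_*\propto\mu+\zeta.$$
The first density is positive. The unnormalized marginals are $e^{-\ell}\mu^1+\zeta^1$ and $\mu^1+\zeta^1$. Their ratio is $e^{-\ell}$, since $\zeta^1$ vanishes on $(-8,8)$.

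Finally, for large $R$ and every $|s|\ge8$, the conditional $\gamma_R$-probability of $S_0$ given $y_1=s$ is at least $\frac12$. This gives the two-sided Gaussian bound. ∎

Write $E_*=E(\rho_*)$, which is positive because $\ell$ is not constant. Lemma 5 gives the identity
$$E(\rho)-E_*=\sum_i\mathrm{KL}(\rho^i\|\bar\nu)+\int(\Phi-2\cdot\mathbf 1_N)\,d\rho+2(\rho(N)-m).\tag{15}$$
The first two terms on the right are nonnegative. Thus the loss can fall below $E_*$ only if the mass of $N$ falls below $m$.

### 4.3. Trapping

Particles move in the potential of the current law, which differs from $\Phi$. Closeness in relative entropy alone would allow narrow dips through which mass could escape. The following lemma excludes them under an optimality condition.

**Lemma 6.** *Consider a sequence of laws $\rho$ on $H$ whose marginals converge weakly to $\bar\nu$, together with Borel functions $F_1,F_2,F_3$ on $\mathbb R$. Suppose that, along the sequence:*

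1. *$F_i^+\to0$ locally in Lebesgue measure, and $F_i(y_i)\to0$ in $\rho$-probability.*
2. *For fixed $C,r_1>0$, with $\rho$-probability tending to one, $y$ satisfies*
$$\sum_iF_i(z_i)\ge\sum_iF_i(y_i)-C|z-y|\quad\text{for a.e. }z\in H\text{ with }|z-y|<r_1.$$

*Then $\liminf\operatorname{ess\,inf}_IF_i\ge0$ for every bounded interval $I$ and every $i$.*

*Proof.* Take $i=1$, and first let $I$ have length $r<r_1/3$. The laws are tight and $\bar\nu(I)>0$. Eventually, therefore, a fixed ball contains a point $y$ that satisfies the inequality in the second condition, with $y_1\in I$ and all $|F_j(y_j)|\le r$.

The points $z=(s,\,y_2+t,\,-s-y_2-t)$, for $s\in I$ and $|t|\le r$, lie within $3r$ of $y$. By the first condition, eventually every $s\in I$ admits a set of $t$ of positive measure on which $F_2(z_2)\le r$ and $F_3(z_3)\le r$. Fubini's theorem gives $F_1(s)\ge-(5+3C)r$ for almost every $s\in I$. Cover a general bounded interval by finitely many such intervals and let $r\to0$. ∎

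The plane splits into finitely many relatively open convex polyhedra, of dimensions $0$, $1$ and $2$, on which $\Phi$ is quadratic. Each restriction has at most one critical value. Choose $b\in(2,\min_{\partial N}\Phi)$ different from all these values. Then $\Phi$ has a direction of first-order decrease at every point where it equals $b$. Set
$$\Omega=\{y\in N:\Phi(y)\le b\},\qquad r_0=\operatorname{dist}(\Omega,H\setminus N)>0,\qquad\tau_0=r_0^2/8,\qquad c_0=E_*/2.$$

*Proof of Theorem 3, part 1.* Fix $\tau\le\tau_0$ and write $c(x,y)=|x-y|^2/(2\tau)$. By the choice of $b$ and compactness,
$$b_\tau:=\max_{x\in\Omega}\min_z\,[\Phi(z)+c(x,z)]<b.\tag{16}$$

*Step 1: optimality.* Consider one step from $\rho$ to $\tilde\rho$, with optimal coupling $\Gamma$. Put $F_i=\log(\tilde\rho^i/\bar\nu)$ and $\Psi(y)=\Phi(y)+\sum_iF_i(y_i)$. For $\Gamma$-almost every $(x,y)$, we claim that
$$\Psi(y)+c(x,y)\le\Psi(z)+c(x,z)\quad\text{for a.e. }z.\tag{17}$$
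Take a Borel set $S$ of pairs and a bounded Borel set $Q\subset H$ of positive area. For pairs in $S$, replace $y$ with probability $t$ by a uniform point of $Q$. The loss plus the cost of this coupling is finite and convex in $t\in[0,1]$, and is minimal at zero. Differentiating by monotone convergence gives
$$\int_S\int_Q[\Psi(z)+c(x,z)-\Psi(y)-c(x,y)]\,dz\,d\Gamma\ge0.$$
Here $\Psi^+$ is locally integrable and $\Psi\in L^1(\tilde\rho)$, so the inequality also forces $\Psi$ to be locally integrable. Since $S$ and $Q$ are arbitrary, (17) follows.

*Step 2: one step preserves the valley.* There is $\delta\in(0,E_*/10]$ such that
$$\sum_i\mathrm{KL}(\tilde\rho^i\|\bar\nu)+\frac{W_2^2(\rho,\tilde\rho)}{4\tau}\le3\delta\quad\Longrightarrow\quad\Gamma\big(\Omega\times(N\setminus\Omega)\big)=0.\tag{18}$$
To see this, take any sequence of steps along which the quantity on the left tends to zero. Pinsker's inequality gives the first condition of Lemma 6 for $\tilde\rho$. The second follows from (17), because $\Phi$ is Lipschitz and $|x-y|\le1$ with probability tending to one. Since the marginals of $\tilde\rho$ have densities, the lemma gives $\Psi\ge\Phi-o(1)$ at $\tilde\rho$-almost every point of $N$, uniformly.

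Also, $F_i\to0$ locally in measure. Uniformly in $x\in\Omega$, we can therefore choose $z$ in (17) close to the minimizer in (16), with $\sum_iF_i(z_i)\le o(1)$. Hence $\Phi(y)\le b_\tau+o(1)<b$ for $\Gamma$-almost every $(x,y)\in\Omega\times N$. This proves (18).

*Step 3: induction.* Suppose that
$$E(\rho_0)\le E_*+\delta,\qquad\rho_0(\Omega)\ge m-\delta.\tag{19}$$
Let $s_n=\sum_{j<n}W_2^2(\rho_j,\rho_{j+1})$. We show by induction that $\rho_n(\Omega)\ge m-\delta-s_n/r_0^2$.

Assume this for $n$, and let $\Gamma$ couple $\rho_n$ and $\rho_{n+1}$ optimally. Mass sent from $\Omega$ to $H\setminus N$ travels at least $r_0$. Therefore
$$\rho_{n+1}(N)\ge\Gamma(\Omega\times N)\ge m-\delta-s_{n+1}/r_0^2.\tag{20}$$
The scheme gives $E(\rho_{n+1})+s_{n+1}/(2\tau)\le E_*+\delta$. Combining this with (15), (20) and $2/r_0^2\le1/(4\tau)$ yields
$$\sum_i\mathrm{KL}(\rho_{n+1}^i\|\bar\nu)+\frac{s_{n+1}}{4\tau}\le3\delta.$$
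By (18), $\rho_{n+1}(\Omega)\ge\Gamma(\Omega\times N)$, which completes the induction. The same estimates and (15) give $E(\rho_n)\ge E_*-5\delta\ge c_0$ for every $n$.

Finally, the smooth positive densities $\rho_**\gamma_\varepsilon$ satisfy (19) for small $\varepsilon$. Their loss tends to $E_*$ by dominated convergence, and $S_1$ lies in the interior of $\Omega$. ∎

*Proof of Theorem 3, part 2.* For fixed $\sigma$, the Gaussian tails of $\nu$ bound second moments on sublevel sets of $E_\sigma$. These sets are therefore weakly compact. On each of them, $|\log(\rho^i*k_\sigma)(s)|\le C(1+s^2)$. Dominated convergence shows that $\Psi^\sigma_\rho$ is smooth and depends weakly continuously on $\rho$ there, locally uniformly together with its derivatives.

*Step 1: a constrained minimizer.* Let $\hat\rho$ minimize $E_\sigma$ over the closed convex set $\{\rho:\rho(N)\ge m\}$. By strict convexity, all minimizers have the same noisy marginals, and hence the same potential $\hat\Psi=\Psi^\sigma_{\hat\rho}$.

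Mass in $N$ may be moved anywhere in $N$ without violating the constraint, and other mass may be moved anywhere. Consequently, for $\hat\rho$-almost every $y$,
$$\hat\Psi(y)=\min_N\hat\Psi\quad\text{if }y\in N,\qquad\hat\Psi(y)=\inf_H\hat\Psi\quad\text{if }y\notin N.\tag{21}$$

*Step 2: a barrier.* We claim that, for all small $\sigma$,
$$\min_N\hat\Psi<\min_{\partial N}\hat\Psi.\tag{22}$$
Let $\bar\nu_\sigma\propto e^\ell(\nu*k_\sigma)$. As $\sigma\to0$, the normalizing constant tends to $Z$, and $\ell*k_\sigma\to\ell$ uniformly. As in (15), we obtain, uniformly in $\rho$,
$$E_\sigma(\rho)-E_*=\sum_i\mathrm{KL}(\rho^i*k_\sigma\|\bar\nu_\sigma)+\int(\Phi-2\cdot\mathbf 1_N)\,d\rho+2(\rho(N)-m)+o(1).\tag{23}$$
Data processing gives $E_\sigma(\hat\rho)\le E_\sigma(\rho_*)\le E_*$. Thus each of the three nonnegative terms in (23) tends to zero for $\rho=\hat\rho$. In particular, $\hat\rho^i\to\bar\nu$ weakly and $\hat\rho(N\setminus\Omega)\to0$.

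Put $f_i=\log((\hat\rho^i*k_\sigma)/\bar\nu_\sigma)$ and $F_i=k_\sigma*f_i$. After adding a constant to $\hat\Psi$, we have
$$\hat\Psi(y)=\sum_i(\ell*k_\sigma)(y_i)+\sum_iF_i(y_i).$$
Pinsker's inequality implies
$$\int|F_i|\,d\hat\rho^i\le\int|f_i|\,d(\hat\rho^i*k_\sigma)\to0,\qquad\int F_i^+\,d\nu\le\int(e^{f_i}-1)^+\,d(\nu*k_\sigma)\to0.$$
This verifies the first condition of Lemma 6. The second holds with $r_1=r_0$, by (21) and the uniform Lipschitz bound on $\ell*k_\sigma$. Since the $F_i$ are continuous,
$$\min_{\partial N}\hat\Psi\ge\min_{\partial N}\Phi-o(1).$$
On the other hand, the $\hat\rho$-average of $\hat\Psi$ over $N$ is $2+o(1)$. This proves (22). Choose $\sigma_0$ so that, for $\sigma\le\sigma_0$, inequality (22) holds and the error in (23) is at most $E_*/4$ in modulus.

*Step 3: invariance.* Fix such a $\sigma$. By Sard's theorem, $\hat\Psi$ has a regular value $b'$ strictly between the two sides of (22). The compact set
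$$\Omega'=\{y\in N:\hat\Psi(y)\le b'\}$$
lies in the interior of $N$. By (21), its interior has $\hat\rho$-mass at least $m$.

There is $\delta\in(0,E_*/8]$ such that
$$E_\sigma(\rho)\le E_\sigma(\hat\rho)+\delta,\quad\rho(N)\ge m-\delta\quad\Longrightarrow\quad\nabla\Psi^\sigma_\rho\cdot\nabla\hat\Psi>0\ \text{ on }\partial\Omega'.\tag{24}$$
Otherwise, counterexamples with $\delta\to0$ would have a subsequence converging to a constrained minimizer. Their potentials would converge to $\hat\Psi$ in $C^1(N)$, contradicting the regularity of $b'$.

Start with $E_\sigma(\rho_0)\le E_\sigma(\hat\rho)+\delta$ and $\rho_0(\Omega')\ge m-\delta$. Since the loss does not increase, the velocity on $N$ is bounded uniformly in time. A trajectory therefore needs at least some time $t_0>0$ to travel from $\Omega'$ to $H\setminus N$.

Suppose that all trajectories starting in $\Omega'$ remain there until time $T$. They then remain in $N$ until $T+t_0$, so (24) applies throughout this interval. The velocity points strictly inward on $\partial\Omega'$, and the trajectories in fact remain in $\Omega'$. By induction, $\rho_t(N)\ge m-\delta$ for all $t$. Equation (23) now gives $E_\sigma(\rho_t)\ge c_0$.

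The densities $\hat\rho*\gamma_\varepsilon$ meet both initial conditions for small $\varepsilon$. Indeed, convolution increases the differential entropy of each noisy marginal, and $-\log(\nu*k_\sigma)$ is continuous with quadratic growth. Hence their loss has upper limit at most $E_\sigma(\hat\rho)$. The mass condition follows from weak convergence. ∎

**Remark 3.** All three views are needed for the trap in part 1. The two-sided Gaussian bound makes $\nu$ the image of $N(0,1)$ under an increasing Lipschitz bijection. If one view is removed, the other two are coordinates on $H$. Applying this bijection in both coordinates preserves the divergences and increases $W_2$ by at most a constant factor. The slope inequality of Theorem 1 therefore holds with some positive constant. By (5) and (6), the scheme then converges geometrically from every initial law of finite loss.

**Remark 4.** The initial densities in Theorem 3 depend on $\tau$ or $\sigma$, although the target and $c_0$ do not. We do not prove trapping from a smooth density for the noiseless continuous-time equation (4). The target is also not log-concave. Whether strongly log-concave targets admit permanent traps remains open, as does the extension of Corollary 1 to families that violate (8).
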